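\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title{Interior-point Methods Meet a Speed Limit: Iteration Lower Bounds for Generic Smooth Wasserstein Barycenter Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point methods are reported to solve the fixed-support Wasserstein barycenter problem in a number of iterations that barely depends on the support size $m$. We prove that for the standard long-step method this cannot persist as $m$ grows. Fix finitely many smooth positive densities on $[0,1]^d$, $d\ge2$, whose barycenter has smooth nondegenerate transport maps, and discretize them as images or by independent sampling. For an open and dense set of such inputs, every $\delta>0$ and all large $m$, the method needs more than $m^{1/d-\delta}$ iterations to reach accuracy $m^{-\delta}$ (with high probability, for samples). We assume feasible iterates in a wide neighborhood, a standard starting point and a centering parameter bounded away from zero; the step lengths are arbitrary. The bound also holds for a safeguarded form of Mehrotra's method, and for optimal transport, including random Euclidean assignment between two generic smooth densities. The cause is that the logarithmic barrier forces the transport plans to condense, after which one iteration can move the dual solution by only about one pixel.
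\end{abstract}

\section{Introduction}

Averaging probability measures in a way that respects their geometry is a basic operation in statistics and imaging. The Wasserstein barycenter \cite{AC,CD} does this by minimizing the sum of squared transport distances to the inputs. When there are $N$ inputs with $m$ points each, and the barycenter is sought on $m$ given points, this is a linear program with about $Nm^2$ variables.

One family of solvers regularizes this program with an entropy term \cite{IBP,Pan}. Iterative Bregman projection (IBP) reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log m)$ iterations \cite{Kroshnin}, which is mild in $m$ and poor in $\varepsilon$. A second family keeps the program as it is. Ge, Wang, Xiong and Ye \cite{GWXY} showed that its block structure makes the Newton steps of an interior-point method (IPM) cheap. They also observed that the iteration count hardly changes with the size of the problem, in line with long experience in linear programming. If this held asymptotically, IPMs would be as insensitive to resolution as IBP, and accurate as well.

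Theory has said little about this observation. The best classical upper bound for $n$ variables grows like $\sqrt n$. Mizuno, Todd and Ye \cite{MTY} gave a heuristic probabilistic argument that long-step methods should typically depend on $n$ only logarithmically, while rigorous average-case upper bounds remain polynomial \cite{AJPY}. The known lower bounds for long steps come from specially constructed programs: discretized discs \cite{Powell,ToddYe}, Klee--Minty cubes with redundant constraints \cite{DNT}, and tropical constructions with very large coefficients \cite{ABGJ,AGV}. The closest to our work is the $\Omega(n^{1/3})$ bound of Todd and Ye \cite{ToddYe}. These examples leave open the possibility that slow behavior never occurs on ordinary data.

In this paper, we show that for smooth barycenter and transport problems it is the rule. To our knowledge, this is the first polynomial lower bound for long-step IPMs on a standard random model of linear programs. The result has the following features.

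\textbf{Ordinary inputs.}
The densities are fixed, smooth and positive on $[0,1]^d$ with $d\ge2$, and only the resolution grows. We assume that the transport maps from the barycenter are smooth and nondegenerate, which is automatic for $N=2$. The bound applies unless an explicit integral, the \emph{drift}, vanishes, and it vanishes only on a closed nowhere dense set of instances. For every $\delta>0$, more than $m^{1/d-\delta}$ iterations are then needed to reach accuracy $m^{-\delta}$. For planar images this is nearly the side length in pixels. IBP reaches the same accuracy in $O(m^{2\delta}\log m)$ iterations.

\textbf{Ordinary algorithms.}
We cover the feasible long-step primal-dual method from a standard starting point, and Mehrotra's predictor-corrector method when its line search keeps it in a symmetric neighborhood. The neighborhood may have any fixed width, and the centering parameter must be bounded away from zero. The same instances are hard for all such choices and all step-length rules.

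The mechanism is simple. Near the central path, the mass moved between two points is about $\mu$ divided by their dual slack, and the slack grows like the squared distance $|z|^2$ from the graph of the transport map. In dimension $d\ge2$ the integral of $|z|^{-2}$ near the origin diverges at most logarithmically. For small $\mu$ this profile cannot hold all the mass, and the rest condenses on the graph, as in a Bose gas. Singular parts of this kind are known for Burg's entropy \cite{BL}. We prove that the condensate pins the dual solution, so that one step moves it by about one pixel. The uncondensed remainder, however, pushes the dual solution many pixels away from its optimum.

Section 2 describes the instances. Section 3 describes the algorithms and states the lower bounds. Section 4 presents the speed limit and the other lemmas. Section 5 applies the results to images and random samples. All proofs are in the appendix.

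\section{Background and Preliminaries}

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $N\ge2$. We call a function on $\Omega$ \emph{smooth} if it extends to a $C^\infty$ function on $\R^d$ that is even and $2$-periodic in each coordinate. Finite cosine series are examples. For a tuple $F=(f_1,\dots,f_N)$ of even periodic $C^2$ functions with $I+\nabla^2f_t\succ0$, put
\begin{equation}\label{eq:D}
\varphi_t(x)=\tfrac12|x|^2+f_t(x),\qquad T_t=\nabla\varphi_t,\qquad
D_t(x,y)=2\big(\varphi_t(x)+\psi_t(y)-\langle x,y\rangle\big),
\end{equation}
where $\psi_t$ is the convex conjugate of $\varphi_t$. The $k$-th coordinate of $T_t$ increases with $x_k$ and equals $x_k$ when $x_k\in\{0,1\}$, so $T_t$ is a bi-Lipschitz map of $\Omega$ onto itself. The function $D_t(x,y)$ lies between two positive multiples of $|y-T_tx|^2$.

A \emph{regular instance} is a pair $(\rho,F^*)$ in which $\rho$ is a smooth positive probability density, $F^*$ is a smooth tuple as above, and $\sum_tf_t^*=0$. We write $T^*_t,D^*_t$ for its objects \eqref{eq:D}. Its inputs are the densities $\rho_t=(T_t^*)_\#\rho$. Since the $T_t^*$ are gradients of convex functions and average to the identity, $\rho$ is the barycenter of $\rho_1,\dots,\rho_N$ \cite{AC}.

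Any two smooth positive densities arise in this way. By \cite{Cordero} and elliptic regularity, the optimal map between them on the torus is $\mathrm{id}+\nabla g$ with $g$ smooth and $I+\nabla^2g\succ0$, and $g$ is even by uniqueness. Take $T_1^*=(\mathrm{id}+\frac12\nabla g)^{-1}$ and $T_2^*=2\,\mathrm{id}-T_1^*$.

Fix positive continuous probability densities $\nu_0,\dots,\nu_N$, which say where the points are placed, and let $h=m^{-1/d}\log m$. A \emph{discretization} consists of points $x_i,q^{(t)}_j\in\Omega$, $1\le i,j\le m$, and measurable partitions $\{A_i\}$ and $\{B^{(t)}_j\}$ of $\Omega$ such that
\[
\nu_0(A_i)=\nu_t(B_j^{(t)})=1/m,\qquad A_i\subset B(x_i,h),\qquad B_j^{(t)}\subset B(q_j^{(t)},h).
\]
The mass of $q_j^{(t)}$ is $a^{(t)}_j=\rho_t(B_j^{(t)})$. The \emph{Pre-specified Support Problem} of \cite{GWXY} is
\begin{equation}\label{eq:LP}
\min\ \sum_{t,i,j}|x_i-q_j^{(t)}|^2\,\Pi^{(t)}_{ij}\quad\text{s.t.}\quad
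\Pi^{(t)}\one=\boldsymbol w,\ \ (\Pi^{(t)})^{\top}\one=\boldsymbol a^{(t)},\ \ \Pi^{(t)}\ge0,\ \ \boldsymbol w\ge0 .
\end{equation}

For Lipschitz functions $\zeta=(\zeta_1,\dots,\zeta_N)$ with $\sum_t\zeta_t=0$, define
\begin{equation}\label{eq:J}
g_t(x,y)=\zeta_t(x)-\zeta_t\big((T_t^*)^{-1}y\big),\qquad
J(\zeta)=\sum_{t=1}^N\iint\frac{g_t(x,y)}{D_t^*(x,y)}\,\nu_0(x)\nu_t(y)\,dx\,dy .
\end{equation}
The integrand is $O(|y-T_t^*x|^{-1})$, which is integrable for $d\ge2$. The instance \emph{drifts} if $J(\zeta)\ne0$ for some $\zeta$.

All our results also hold for the \emph{transport variant}. There $N=1$, the masses $w_i=\rho(A_i)$ are data instead of variables, and the conditions $\sum_tf_t=0$ and $\sum_t\zeta_t=0$ are dropped. Then \eqref{eq:LP} is the optimal transport problem from $\rho$ to $\rho_1$, and every pair of smooth positive densities is regular. The proofs point out the few places where the two cases differ.

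We write $X\lesssim Y$ for $X\le CY$. Constants may depend on the instance, on the $\nu_t$ and on the fixed parameters of a statement. They never depend on $m$, on the discretization or on the run of an algorithm. We always take $m$ sufficiently large.

\section{General Framework and Lower Bounds}

\paragraph{Linear programming formulation.}
Write \eqref{eq:LP} in standard form with matrix $A$ and variable $\bp=(\Pi^{(1)},\dots,\Pi^{(N)},\boldsymbol w)\in\R^n$. The dual slack $\bs=(S^{(1)},\dots,S^{(N)},\bs^{(0)})$ has the form
\begin{equation}\label{eq:slack}
S^{(t)}_{ij}=|x_i-q^{(t)}_j|^2-u_i^{(t)}-v_j^{(t)}\ge0,\qquad s_i^{(0)}=\sum_tu_i^{(t)}\ge0 .
\end{equation}
In the transport variant $\bs^{(0)}$ is absent, and all terms containing it are to be omitted. Adding or removing redundant rows of $A$, as in \cite{GWXY}, does not affect $\bp$ or $\bs$. We index coordinates by $e$, and multiply and divide vectors entrywise. Let $\mu=\bp^{\top}\bs/n$, so that the duality gap is $n\mu$. For $0<\gamma<1$, the wide and the symmetric neighborhoods \cite{KMY,Wright,CG} consist of the strictly feasible pairs with
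\[
\cN^-(\gamma):\ \ \pi_es_e\ge\gamma\mu\ \text{ for all }e,\qquad\qquad
\cN(\gamma):\ \ \gamma\mu\le\pi_es_e\le\mu/\gamma\ \text{ for all }e .
\]

\paragraph{The methods.}
An iteration chooses $\sigma\in[\sigma_0,1]$ and $\alpha,\chi\in[0,1]$ by any rule, solves
\begin{equation}\label{eq:Newton}
A\Delta\bp=0,\qquad \Delta\bs\in\operatorname{range}(A^{\top}),\qquad
\bs\Delta\bp+\bp\Delta\bs=\sigma\mu\one-\bp\bs-\chi\,\Delta\bp^a\Delta\bs^a ,
\end{equation}
and moves to $(\bp,\bs)+\alpha(\Delta\bp,\Delta\bs)$. Here $(\Delta\bp^a,\Delta\bs^a)$ is the solution for $\sigma=\chi=0$. We consider two types of runs.

\textbf{a)} A \emph{long-step run} \cite{KMY,Wright} has $\chi=0$ and all iterates in $\cN^-(\gamma)$. It starts in $\cN(\gamma)$ with gap in $[\gamma,1/\gamma]$. The central point with gap $1$ is such a start. For small $\gamma$, so is the product plan $\Pi_{ij}^{(t)}=a_j^{(t)}/m$ with $u=1/m$ and $v=-1$.

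\textbf{b)} A \emph{safeguarded Mehrotra run} may use any $\chi$; Mehrotra's corrector \cite{Mehrotra} is $\chi=1$. The segment joining consecutive iterates lies in $\cN(\gamma)$, and the initial gap is at least $\gamma$.

\begin{theorem}\label{thm:main}
Fix a regular instance that drifts, $\gamma,\sigma_0\in(0,1)$ and $\delta\in(0,1/d)$. For all sufficiently large $m$ and every discretization, every long-step run and every safeguarded Mehrotra run needs more than $m^{1/d-\delta}$ iterations to reach an objective value within $m^{-\delta}$ of the optimum of \eqref{eq:LP}.
\end{theorem}

This cannot be proved by counting the segments needed to traverse $\cN^-(\gamma)$, the approach of \cite{ABGJ,ADLNV}. Indeed, the segment between the central points at $\mu$ and $\mu/2$ always lies in $\cN^-(1/2)$, so $O(\log m)$ segments suffice. In the symmetric neighborhood, however, the obstruction is geometric, and no search direction avoids it once the method has been well centered. Call a pair \emph{$\theta$-centered} if $\frac1n\sum_e|\pi_es_e/\mu-1|\le\theta$.

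\begin{theorem}\label{thm:arcs}
Fix a regular instance that drifts and $\gamma\in(0,1)$. There is $\theta>0$ such that the following holds for all fixed $p\ge1$, $\delta\in(0,1/d)$ and $0<\kappa\le\delta/(4d+16)$, and all sufficiently large $m$. Consider a continuous path in $\cN(\gamma)$ made of polynomial arcs of degree at most $p$, along which $\mu$ does not increase. If it contains a $\theta$-centered pair with $\mu=m^{-2-\kappa}$ and later reaches objective error at most $m^{-\delta}$, then it has more than $m^{1/d-\delta}$ arcs.
\end{theorem}

This covers higher-order methods and multiple correctors. The centering hypothesis holds throughout the usual $\ell_2$ neighborhoods and throughout sufficiently narrow $\ell_\infty$ neighborhoods.

\section{A Speed Limit for the Dual Iterates}

We regard slacks as step functions: $S_t(x,y)=S^{(t)}_{ij}$ and $s^{(0)}(x)=s_i^{(0)}$ for $x\in A_i$ and $y\in B_j^{(t)}$. The norm $\av{\bs}=m^{-2}\sum_{t,i,j}|S^{(t)}_{ij}|$ is then comparable to $\sum_t\iint|S_t|$. Let $\cK$ be the set of even periodic tuples $F$ with $\sum_tf_t=0$ in a fixed $C^2$ ball around $F^*$, small enough that $I+\nabla^2f_t$ is uniformly positive definite on it. For a dual feasible $\bs$ and $F\in\cK$, define
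\[
e_t(x)=S_t(x,T_tx),\qquad E(F)=\int_\Omega\Big(\sum_te_t+s^{(0)}\Big)dx .
\]
Thus $E(F)$ is the average slack along the graphs of the maps $T_t$.

\paragraph{Condensation.}
We first record that a regular barycenter survives small perturbations of the marginals.

\begin{lemma}\label{lem:ift}
For each $\vartheta\in(0,1)$ there is $c>0$ with the following property. If $n_1,\dots,n_N$ are even and periodic, have mean zero, and satisfy $\|n_t\|_{C^\vartheta}\le c$, then there are $F\in\cK$ and a probability density $w\ge\frac12\min\rho$ such that $(T_t)_\#(w+n_t)=\rho_t$ for all $t$. In the transport variant, $w=\rho$.
\end{lemma}

The proof inverts a sum of inverses of elliptic operators. This is the continuum counterpart of the sum of inverse blocks in the low-rank solver of \cite{GWXY}.

\begin{lemma}\label{lem:cond}
Fix $\kappa>0$. If $(\bp,\bs)$ is strictly feasible and $\max_e\pi_es_e\le m^{-2-\kappa}$, then $E(F)\lesssim h^2$ for some $F\in\cK$.
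\end{lemma}

The duality gap in this lemma may be of order $m^{-\kappa}$, far larger than $h^2$. So the iterate is already sharp at the pixel scale, though possibly along the wrong maps. The difficulty is that no regularity of the iterate is known in advance. We compare it with a sequence of smooth solutions, in the spirit of variational regularity theory \cite{GO}. The lemma gives our main structural result.

\begin{theorem}[Speed limit]\label{thm:speed}
Under the hypotheses of Lemma \ref{lem:cond}, every $\Delta\bs\in\operatorname{range}(A^{\top})$ satisfies
\[
\av{\Delta\bs}\lesssim h\,\|\Delta\bs/\bs\|_\infty .
\]
\end{theorem}

\paragraph{Drift.}
Let $\bs^*$ have entries $S^{*(t)}_{ij}=D_t^*(x_i,q^{(t)}_j)$ and $\bs^{*(0)}=0$. It is of the form \eqref{eq:slack} with $u^{(t)}_i=-2f_t^*(x_i)$. An accurate iterate must be close to it.

\begin{lemma}\label{lem:end}
There is $c>0$ such that if a pair in $\cN^-(\gamma)$ has objective error at most $\varepsilon\in[h^2,c]$, then its gap is $O(\varepsilon)$ and $\av{\bs-\bs^*}\lesssim\sqrt\varepsilon$.
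\end{lemma}

Fix $\zeta$ with $J=J(\zeta)>0$ and $\delta\in(0,1/d)$, and put
\begin{equation}\label{eq:scales}
\xi=m^{-\delta/2},\qquad r=\xi^{1/(d+4)} .
\end{equation}
For $e=(t,i,j)$ let $g_e=g_t(x_i,q_j^{(t)})$, and call $e$ \emph{far} if $s_e^*\ge r^2$. The \emph{flux} of $\bp$ is $\Phi(\bp)=\sum_{e\text{ far}}g_e\pi_e$.

\begin{lemma}\label{lem:flux}
\textbf{a)} Every feasible $\bp$ has $|\Phi(\bp)|\lesssim r$.

\textbf{b)} If $\bs$ is dual feasible and $\av{\bs-\bs^*}\lesssim\xi$, then $s_e\ge s_e^*/2$ for all far $e$, and $m^{-2}\sum_{e\text{ far}}g_e/s_e=J+o(1)$.

\textbf{c)} For $0<b\le1$, the sum of $|g_e|/s^*_e$ over the far $e$ with $s_e^*\le b^2$ is $O(bm^2)$.
\end{lemma}

These statements combine as follows. If a run is short, Theorem \ref{thm:speed} and Lemma \ref{lem:end} show that its dual iterate is close to $\bs^*$ from the moment of condensation. The centering term $\sigma\mu\one$ then adds flux at a steady rate, by part b). This soon contradicts part a).

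\section{Images and Random Samples}

\paragraph{The two models.}
For \emph{images}, $m=L^d$, all points are the centers of the $L^d$ pixels, and $a_j^{(t)}$ is the mass of $\rho_t$ in a pixel. This is a discretization with all $\nu_t=1$.

For \emph{samples}, the $q_j^{(t)}$ are drawn independently from $\rho_t$ and have mass $1/m$, so $\nu_t=\rho_t$. The $x_i$ are drawn independently from $\nu_0=1$. In the transport variant they are drawn from $\nu_0=\rho$, which gives the random Euclidean assignment problem. By \cite[Theorem 1.1]{GTS}, the $\infty$-Wasserstein distance between a density on $\Omega$ bounded above and below and its empirical measure is $O(m^{-1/d}\log^{3/4}m)$ with probability tending to one. On that event the required partitions exist.

\begin{lemma}\label{lem:generic}
In each model, the regular instances $(\rho,F^*)$ that drift form an open and dense subset of all regular instances, in the $C^\infty$ topology. On a line segment from a drifting instance to any regular instance, all but finitely many points drift.
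\end{lemma}

For example, let $f\ge0$ be a nonzero smooth bump supported in a small ball inside $\Omega$. The proof shows that the images given by $F^*=(\lambda f,-\lambda f)$ drift for every $\rho$ and all small $\lambda\neq0$. Theorem \ref{thm:main} now gives the following.

\begin{corollary}
Let $d\ge2$. For an open and dense set of regular instances, and for all fixed $\gamma,\sigma_0\in(0,1)$ and $\delta\in(0,1/d)$, long-step and safeguarded Mehrotra runs need more than $m^{1/d-\delta}$ iterations to reach accuracy $m^{-\delta}$. This holds on images for all large $m$, and on samples with probability tending to one, for both the barycenter and the transport problem.
\end{corollary}

\paragraph{Scope.}
The bounds are asymptotic, and we have not estimated the size at which they take effect. They do not contradict the measurements in \cite{GWXY}. The synthetic inputs there also share one distribution, and in our models identical inputs have no drift. We do not claim that the exponent $1/d$ is the true one. Our proofs do not cover infeasible starts, separate primal and dual step lengths, Mehrotra's method without safeguards, or adaptively weighted barriers \cite{LS}.

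\appendix

\section{Proof of Lemma \ref{lem:ift}}

We work with even functions on the torus $\R^d/(2\mathbb Z)^d$, and normalize each $f_t$ to have mean zero. A related linearization, for entropic barycenters, appears in \cite{CEK}. For $F\in C^{2,\vartheta}$ near $F^*$ with $\sum_tf_t=0$, and $w\in C^\vartheta$ with $\int_\Omega w=1$, let
\[
\Psi_t(F,w)=\rho_t(x+\nabla f_t)\det(I+\nabla^2f_t)-w .
\]
This function is even, and it has mean zero by a change of variables. Since $\rho_t$ is smooth, $\Psi$ is a $C^1$ map into the $N$-tuples of even mean-zero $C^\vartheta$ functions. We have $\Psi(F^*,\rho)=0$, and we must solve $\Psi_t=n_t$. By the Piola identity, the derivative at $(F^*,\rho)$ is
\[
(\dot F,\dot w)\mapsto(L_t\dot f_t-\dot w)_t,\qquad L_tf=\operatorname{div}\big(\rho\,(I+\nabla^2f_t^*)^{-1}\nabla f\big).
\]
By Schauder theory, $L_t:C^{2,\vartheta}\to C^\vartheta$ is an isomorphism on mean-zero functions. So the linearized equations, together with $\sum_t\dot f_t=0$, are equivalent to
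\[
\dot f_t=L_t^{-1}(\dot w+n_t),\qquad \Lambda\dot w=\sum_tL_t^{-1}n_t,\qquad\text{where }\Lambda=-\sum_tL_t^{-1}.
\]
Extend $\Lambda$ by the identity on constants. It is a pseudodifferential operator of order $-2$. Its principal symbol is a sum of positive symbols, so it is elliptic. It is also symmetric and positive definite on $L^2$. Hence it has an inverse, which is a pseudodifferential operator of order $2$ and maps $C^{2,\vartheta}$ boundedly to $C^\vartheta$ \cite[Chapters 7 and 13]{Taylor}. All these operators commute with the coordinate reflections. The derivative of $\Psi$ is therefore an isomorphism, and the inverse function theorem applies.

In the transport variant we keep $w=\rho$, and the derivative is the isomorphism $L_1$. \qed

\section{Proof of Lemma \ref{lem:cond}}

We omit the index $t$ when it is fixed. Write $\hat x=x_i$ for $x\in A_i$ and $\hat y=q_j^{(t)}$ for $y\in B_j^{(t)}$. From \eqref{eq:slack},
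\begin{equation}\label{eq:four}
S(x,y')+S(x',y)=S(x,y)+S(x',y')+2\langle\hat x-\hat x',\hat y-\hat y'\rangle .
\end{equation}
We need two basic lemmas. Part b) of the first adapts the monotonicity argument of \cite{BJR,GO}. The second is a form of the usual stability argument for smooth potentials; see \cite{Gigli}.

\begin{lemma}\label{lem:geom}
Let $\bs$ be dual feasible and $F\in\cK$.

\textbf{a)} For all $x,x'\in\Omega$, $\ S(x,Tx')\le e(x)+e(x')+C(|x-x'|^2+h^2)$.

\textbf{b)} There are constants $c_1,C_1>0$ with the following property. Call $(x,x')$ \emph{bad} if $|x-x'|\ge C_1h$ and $S(x,Tx')\le c_1|x-x'|^2$. Then the bad pairs have Lebesgue measure $O(E(F)\log m)$.
\end{lemma}

\begin{proof}
Part a) is \eqref{eq:four} with $y=Tx$ and $y'=Tx'$, using $S\ge0$.

For b), let $(x,x')$ be bad, $\ell=|x-x'|$ and $z_0=(x+x')/2$. By uniform convexity,
\[
\langle x-z_0,Tx'-Tz_0\rangle=-\langle x'-z_0,Tx'-Tz_0\rangle\le-c_0\ell^2
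\]
for a constant $c_0>0$. Replace $z_0$ by any $z\in\Omega$ with $|z-z_0|\le c\ell$, and put hats on all four points. This changes the inner product by $O(c+1/C_1)\ell^2$, which is at most $c_0\ell^2/2$ for small $c$ and large $C_1$. Now \eqref{eq:four}, applied to the pairs $(x,Tx')$ and $(z,Tz)$, gives $0\le c_1\ell^2+e(z)-c_0\ell^2$. With $c_1=c_0/2$ we conclude that
\[
\int_{B(x,\ell)\cap\Omega}e\gtrsim\ell^{d+2}.
\]
Let $R$ be a power of two. By Markov's inequality, the points $x$ with a bad partner at distance in $(R/2,R]$ have measure
\[
\lesssim R^{-d-2}\int_\Omega\int_{B(x,R)\cap\Omega}e(z)\,dz\,dx\lesssim E(F)/R^2 .
\]
The partners of each such $x$ have measure $O(R^d)$. Since $d\ge2$, each of the $O(\log m)$ relevant values of $R$ contributes $O(E(F))$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\bs$ be dual feasible and $F\in\cK$, and suppose $(T_t)_\#(w+\tilde n_t)=\rho_t$ with $w\ge\frac12\min\rho$. Let $P_t$ be nonnegative measures on $\Omega\times\Omega$ with marginals $\bar w+n_t$ and $\rho_t$. In the transport variant assume $w=\bar w$. Put $U_t(x)=u_i^{(t)}+2f_t(x_i)$ for $x\in A_i$. Then
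\begin{equation}\label{eq:comp}
E(F)\lesssim h^2+\sum_t\int S_t\,dP_t+\int s^{(0)}\bar w+\sum_t\Big|\int U_t\,(n_t-\tilde n_t)\Big| .
\end{equation}
Moreover, $|U_t(x)-U_t(x')|\lesssim e_t(x)+e_t(x')+h^2$ whenever $|x-x'|\le h$.
\end{lemma}

\begin{proof}
We have $S_t(x,y)=D_t(\hat x,\hat y)-U_t(x)-V_t(y)$ for some function $V_t$. Let $G_t$ be the image of $w+\tilde n_t$ under $x\mapsto(x,T_tx)$. The term $D_t(\hat x,\hat y)$ is nonnegative, and it is $O(h^2)$ on the support of $G_t$. Since $G_t$ and $P_t$ have the same second marginal,
\[
\int S_t\,dG_t-\int S_t\,dP_t\le Ch^2-\int U_t\,(w-\bar w)+\int U_t\,(n_t-\tilde n_t).
\]
Sum over $t$ and use $\sum_tU_t=s^{(0)}$; in the transport variant the middle term is zero. The densities $w$ and $w+\tilde n_t=\rho_t(T_t)\det\nabla T_t$ are bounded below, so $\sum_t\int S_t\,dG_t+\int s^{(0)}w\gtrsim E(F)$. This gives \eqref{eq:comp}.

For the last claim, $U(x)-U(x')=S(x',Tx')-S(x,Tx')+O(h^2)$, and Lemma \ref{lem:geom}a applies.
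\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
Let $\eta=m^{-\kappa}$ and $\eta'=\eta\log m$. Spread each mass $\Pi^{(t)}_{ij}$ over $A_i\times B_j^{(t)}$ in proportion to $\rho(x)\rho_t(y)$. The resulting measure $\bar\Pi_t$ has second marginal $\rho_t$, and its first marginal $\bar w$ does not depend on $t$. In the transport variant $\bar w=\rho$. The bound on the products gives
\begin{equation}\label{eq:density}
\bar\Pi_t(dx,dy)\lesssim\frac{\eta}{S_t(x,y)}\,dx\,dy,\qquad\int s^{(0)}\bar w\le\frac{\eta}{m}\le h^2 .
\end{equation}
Given any $F\in\cK$, we construct $F'\in\cK$ with
\begin{equation}\label{eq:contract}
E(F')\le Ch^2+\tfrac12E(F).
\end{equation}
As $E(F^*)$ is finite, repeating the construction proves the lemma.

\emph{Step 1: splitting the plan.} Use the coordinates $(x,x')$ with $y=T_tx'$, whose Jacobian is bounded. Call $(x,x')$ \emph{good} if $|x-x'|\ge C_1h$ and it is not bad. By \eqref{eq:density} and Lemma \ref{lem:geom}b, the pairs that are not good contribute at most
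\[
C\eta\,\big(h^d+E(F)\log m\big)\lesssim h^2+\eta'E(F)
\]
to $\int S_t\,d\bar\Pi_t$. On good pairs the density is $O(\eta|x-x'|^{-2})$. Hence the two marginal densities $b_t(x)$ and $b_t'(x')$ of the good part satisfy, pointwise,
\[
b_t,\ b_t'\lesssim\eta\int_{C_1h\le|z|\le\sqrt d}|z|^{-2}dz\lesssim\eta' .
\]

\emph{Step 2: moving the good part onto the graph.} Move the mass of every good pair $(x,x')$ to $(x',x')$, and call the resulting measure $P_t$. Its marginal in $y$ is still $\rho_t$. Its marginal in $x$ is $\bar w+n_t$, where $n_t=b_t'-b_t$ has mean zero and $|n_t|\lesssim\eta'$. The moved mass has total slack $\int e_tb_t'\lesssim\eta'E(F)$. Therefore
\begin{equation}\label{eq:costP}
\int S_t\,dP_t\lesssim h^2+\eta'E(F).
\end{equation}

\emph{Step 3: the new maps.} Extend $n_t$ evenly and periodically, and convolve it with a radial mollifier of radius $h$ to get $\tilde n_t$. Folding the mollifier back into $\Omega$, we can write $\tilde n_t(x)=\int_\Omega k(x,x')n_t(x')\,dx'$. Here $k\ge0$ is symmetric, integrates to one in each variable, and vanishes for $|x-x'|>h$. With $\vartheta=\min(\kappa,1/2)$ we have $\|\tilde n_t\|_{C^\vartheta}\lesssim\eta'h^{-\vartheta}\to0$. Lemma \ref{lem:ift} gives $F'\in\cK$ and $w$ with $(T_t')_\#(w+\tilde n_t)=\rho_t$.

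Apply Lemma \ref{lem:comp} to $F'$. By its last claim,
\[
\Big|\int U_t(n_t-\tilde n_t)\Big|=\Big|\iint k(x,x')\,n_t(x)\big(U_t(x)-U_t(x')\big)\Big|\lesssim\eta'\big(E(F')+h^2\big).
\]
Together with \eqref{eq:comp}, \eqref{eq:density} and \eqref{eq:costP}, this gives $E(F')\lesssim h^2+\eta'E(F)+\eta'E(F')$. The constants are uniform over $\cK$ and $\eta'\to0$, so \eqref{eq:contract} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:speed} and Lemma \ref{lem:end}}

Both proofs use a Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
Let $T$ be one of the maps of some $F\in\cK$, let $e\ge0$ be integrable, and let $0<b\le1$. Suppose $Z(x,y)=p(x)+q(y)$ satisfies $|Z(x,Tx')|\lesssim e(x)+e(x')+b^2$ whenever $|x-x'|\le b$. Then $\iint|Z|\lesssim b+b^{-1}\int e$.
\end{lemma}

\begin{proof}
We have $p(x)-p(x')=Z(x,Tx')-Z(x',Tx')$, so $|p(x)-p(x')|\lesssim e(x)+e(x')+b^2$ for $|x-x'|\le b$. Divide $\Omega$ into equal cubes $Q$ of side comparable to $b$, so that points in adjacent cubes are within distance $b$. Let $p_Q$ be the mean of $p$ on $Q$. Averaging gives
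\[
\sum_Q\int_Q|p-p_Q|+b^d\sum_{Q,Q'\text{ adjacent}}|p_Q-p_{Q'}|\lesssim b^2+\int e .
\]
Join any two cubes by changing one coordinate at a time. Each adjacent pair lies on an $O(b^{d-1})$ fraction of these paths. Hence $\iint|p(x)-p(x')|\lesssim b^{-1}(b^2+\int e)$. Finally, $Z(x,Tx')=p(x)-p(x')+Z(x',Tx')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
Scale so that $|\Delta\bs|\le\bs$, and take $F$ from Lemma \ref{lem:cond}. Since $\Delta\bs\in\operatorname{range}(A^\top)$, each $\Delta S_t$ has the form $p(x)+q(y)$. By Lemma \ref{lem:geom}a it satisfies the hypothesis of Lemma \ref{lem:poincare} with $b=h$. So $\av{\Delta\bs}\lesssim h+E(F)/h\lesssim h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:end}]
Apply Lemma \ref{lem:comp} with $F=F^*$, $w=\rho$, $n_t=\tilde n_t=0$ and $P_t=\bar\Pi_t$, the spread-out plan of Appendix B. It gives $E(F^*)\lesssim h^2+n\mu$. By Lemma \ref{lem:geom}a, $\av{\bs}\lesssim1+n\mu$.

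On feasible points, the objective equals $\bp^\top\bs^*$ plus a constant. The plans $\Pi^{(t)}_{ij}=\rho\big(A_i\cap(T_t^*)^{-1}B_j^{(t)}\big)$ are feasible and have $\bp^\top\bs^*\lesssim h^2$. So the given pair has $\bp^\top\bs^*\lesssim\varepsilon$. On the other hand, by Cauchy--Schwarz, with sums over the triples $e=(t,i,j)$,
\[
\bp^\top\bs^*\ge\gamma\mu\sum_e\frac{s_e^*}{s_e}\ge\gamma\mu\,\frac{\big(\sum_e\sqrt{s_e^*}\big)^2}{\sum_es_e}\gtrsim\frac{n\mu}{1+n\mu}.
\]
For small $c$ this gives $n\mu\lesssim\varepsilon$, and so $E(F^*)\lesssim\varepsilon$.

Now $Z=S_t-S_t^*$ has the form $p(x)+q(y)$, and $|Z|\le S_t+S_t^*$. Lemmas \ref{lem:geom}a and \ref{lem:poincare}, with $F=F^*$ and $b=\sqrt\varepsilon$, give $\av{\bs-\bs^*}\lesssim\sqrt\varepsilon$.
\end{proof}

\section{Proof of Lemma \ref{lem:flux}}

Note that $|g_e|\lesssim\sqrt{s_e^*}$ and $h\le\xi=o(r)$.

\textbf{a)} Summing over all triples and using feasibility,
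\[
\sum_eg_e\pi_e=\sum_iw_i\sum_t\zeta_t(x_i)-\sum_t\int\zeta_t\circ(T_t^*)^{-1}\,\rho_t+O(h)=\sum_iw_i\sum_t\zeta_t(x_i)-\int\sum_t\zeta_t\,\rho+O(h).
\]
Both main terms vanish. In the transport variant they cancel up to $O(h)$. The triples that are not far have $|g_e|\lesssim r$ and total mass at most $N$. Hence $|\Phi(\bp)|\lesssim r$.

\textbf{c)} If $e=(t,i,j)$ is far and $(x,y)\in A_i\times B_j^{(t)}$, then $\sqrt{s_e^*}$ is comparable to $|y-T_t^*x|$, because $h=o(r)$. Thus
\begin{equation}\label{eq:dom}
|g_e|/s_e^*\lesssim|y-T_t^*x|^{-1}.
\end{equation}
Integrating over $|y-T^*_tx|\lesssim b$ bounds the sum by $O(m^2b^{d-1})$.

\textbf{b)} Write $S-S^*=-U(x)-V(y)$ with $\int V=0$. Integrating in $y$ shows that $\|U\|_{L^1}\lesssim\xi$, and then $\|V\|_{L^1}\lesssim\xi$. Let $r_1=\xi^{1/(d+2)}$, so that $h\le r_1=o(r)$. For any $x$ there is $y\in\Omega$ with $|y-T^*x|\le r_1$ and $|V(y)|\lesssim\xi/r_1^d=r_1^2$. Then $S(x,y)\ge0$ gives $U(x)\le S^*(x,y)-V(y)\le Cr_1^2$. In the same way, $V\le Cr_1^2$ everywhere. Hence $S\ge S^*-2Cr_1^2$, and $s_e\ge s_e^*/2$ for far $e$. It follows that
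\[
m^{-2}\sum_{e\text{ far}}\Big|\frac{g_e}{s_e}-\frac{g_e}{s_e^*}\Big|\lesssim\frac{\xi}{r^4}=r^d\to0 .
\]
Finally, $m^{-2}\sum_{e\text{ far}}g_e/s_e^*$ is a sum of integrals of step functions against $\nu_0\otimes\nu_t$. Along any sequence of discretizations with $m\to\infty$, these step functions converge to $g_t/D_t^*$ off the graph of $T_t^*$. By \eqref{eq:dom} and dominated convergence, the sum tends to $J$. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:arcs}}

We first collect what we need about the iterations. Put $\beta_k=\alpha_k(1-\sigma_k)\le1-\sigma_0$. Primal and dual directions are orthogonal, so \eqref{eq:Newton} gives $\mu_{k+1}=(1-\beta_k)\mu_k$.

\begin{lemma}\label{lem:steps}
In both types of runs, every iteration satisfies
\[
\alpha\|\Delta\bs/\bs\|_\infty\lesssim1,\qquad \alpha\chi\,\|\Delta\bp^a/\bp\|_\infty\|\Delta\bs^a/\bs\|_\infty\lesssim1 .
\]
Moreover, every iterate with $m^2\mu\le1$ has $m^2\max_e\pi_es_e\lesssim(m^2\mu)^{\sigma_0}$.
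\end{lemma}

\begin{proof}
\emph{Long-step runs.} Fix a coordinate, let $z=\pi s$, and mark the next iterate by $+$. By \eqref{eq:Newton},
\[
\frac{\pi^+}{\pi}+\frac{s^+}{s}=2H(z),\qquad H(z)=1-\frac\alpha2+\frac{\alpha\sigma\mu}{2z}\le\frac1\gamma .
\]
Both ratios are positive, which gives the first claim. The second is trivial. Also $\pi^+s^+\le zH(z)^2$, by the inequality of arithmetic and geometric means.

Let $M_0=4\mu_0/\gamma$ and $M_{k+1}=(1-\beta_k/2)^2M_k$. Since $(1-\beta/2)^2\ge1-\beta$, we have $M_k\ge4\mu_k/\gamma$. We show by induction that all products at iterate $k$ are at most $M_k$. The function $zH(z)^2$ is convex, so it suffices to check the endpoints of $[\gamma\mu_k,M_k]$. At $z=\gamma\mu_k$ it is at most $\mu_k/\gamma\le M_k/4\le M_{k+1}$. At $z=M_k$ we have $H\le1-\beta_k/2$. This completes the induction.

Since $1-\beta\ge\sigma_0$, we have $(1-\beta/2)^2\le e^{-\beta}\le(1-\beta)^{\sigma_0}$. So $M_k\le M_0(\mu_k/\mu_0)^{\sigma_0}$. The last claim follows because $\mu_0$ is comparable to $m^{-2}$.

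\emph{Safeguarded Mehrotra runs.} The last claim follows from the definition of $\cN(\gamma)$. The product at the midpoint of the step is at most $\mu/\gamma\le\pi s/\gamma^2$, and it is at least $\pi^+s/4$ and at least $\pi s^+/4$. Hence $\alpha\Delta\pi/\pi$ and $\alpha\Delta s/s$ are $O(1)$. Let $y=\Delta s^a/s$, so that $\Delta\pi^a/\pi=-1-y$. Dividing \eqref{eq:Newton} by $\pi s$ gives
\[
\alpha\chi\,y(1+y)=\alpha\frac{\Delta\pi}{\pi}+\alpha\frac{\Delta s}{s}-\alpha\Big(\frac{\sigma\mu}{\pi s}-1\Big)=O(1).
\]
As $\alpha\chi\le1$, we get $\alpha\chi(1+|y|)^2\lesssim1$ in every coordinate. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that iterate $K\le m^{1/d-\delta}$ has objective error at most $m^{-\delta}$. Recall \eqref{eq:scales} and note that $Kh\le\xi$. Put $\epsilon_k=m^2\mu_k$ and $\tau=\sqrt r$. By Lemma \ref{lem:end}, $\epsilon_K\lesssim m^{-\delta}=o(\tau)$ and $\av{\bs_K-\bs^*}\lesssim\xi$.

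Let $k_1$ be the first index with $\epsilon_k\le\tau$, and $k_2$ the first with $\epsilon_k\le\epsilon_{k_1}/2$. Then $0<k_1<k_2\le K$. One step multiplies $\mu$ by $1-\beta_k\ge\max(\sigma_0,1-\alpha_k)$, so
\begin{equation}\label{eq:window}
\epsilon_k\ge\sigma_0\tau/2\quad(k_1\le k<k_2),\qquad\sum_{k_1\le k<k_2}\alpha_k\ge\frac12 .
\end{equation}

\emph{The dual iterates stay near $\bs^*$.} For $k\ge k_1$, Lemma \ref{lem:steps} bounds all products by $O(m^{-2}\tau^{\sigma_0})$. Since $\tau$ is a fixed negative power of $m$, Theorem \ref{thm:speed} applies, and $\av{\bs_{k+1}-\bs_k}\lesssim h$. Going backward from $K$,
\[
\av{\bs_k-\bs^*}\lesssim\xi+Kh\lesssim\xi\qquad(k_1\le k\le K).
\]
So Lemma \ref{lem:flux}b applies to all these iterates.

\emph{The flux grows.} By \eqref{eq:Newton}, each coordinate satisfies
\[
\pi^+=(1-\alpha)\pi+\frac{\alpha\sigma\mu}{s}-\frac\pi s\Big(\alpha\Delta s+\alpha\chi\frac{\Delta\pi^a}{\pi}\Delta s^a\Big).
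\]
On far coordinates, $\pi/s=\pi s/s^2\le4m^{-2}r^{-4}$. Apply Theorem \ref{thm:speed} to $\Delta\bs$ and to $\Delta\bs^a$, and use Lemma \ref{lem:steps}. This shows that the absolute values of the bracket sum to $O(m^2h)$ over all triples. Multiplying by $g_e$ and summing over far $e$, we obtain
\[
\Phi(\bp_{k+1})-\Phi(\bp_k)=\alpha_k\big(\sigma_k\epsilon_k(J+o(1))-\Phi(\bp_k)\big)+O(h/r^4).
\]
By Lemma \ref{lem:flux}a, $|\Phi(\bp_k)|\lesssim r=o(\tau)$. So by \eqref{eq:window}, the right side is at least $c\alpha_k\tau-Ch/r^4$ for $k_1\le k<k_2$, with a constant $c>0$. Sum over these $k$ and use $Kh/r^4\le\xi/r^4\le r$:
\[
\Phi(\bp_{k_2})-\Phi(\bp_{k_1})\ge\tfrac c2\sqrt r-Cr .
\]
The left side is $O(r)$ and $r\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arcs}]
Discard the part of the path before the $\theta$-centered pair $(\bp,\bs)$, and suppose that at most $m^{1/d-\delta}$ arcs remain. Polynomials $P,Q$ of degree at most $p$ on an interval satisfy $\sup|P|\,\sup|Q|\le C_p\sup|PQ|$, by compactness. Consider an arc starting at a pair $(\bp',\bs')$ with parameter $\mu'$. On this arc,
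\[
\pi_e'\,\sup s_e\le C_p\,\mu'/\gamma\le C_p\,\pi_e's_e'/\gamma^2 .
\]
All products on the remaining path are at most $m^{-2-\kappa}/\gamma$. By Theorem \ref{thm:speed}, each arc changes the slack by $O(h)$ in $\av{\cdot}$. With Lemma \ref{lem:end} this gives $\av{\bs-\bs^*}\lesssim\xi$.

Put $\omega_e=\pi_es_e/\mu\le1/\gamma$. By Lemma \ref{lem:flux}b,
\[
\Phi(\bp)=\mu\sum_{e\text{ far}}\frac{\omega_eg_e}{s_e}\ge m^2\mu\,(J-o(1))-2\mu\sum_{e\text{ far}}|\omega_e-1|\frac{|g_e|}{s_e^*}.
\]
The terms of the last sum with $s_e^*\le\theta$ total $O(m^2\sqrt\theta/\gamma)$, by Lemma \ref{lem:flux}c. The others have $|g_e|/s_e^*\lesssim\theta^{-1/2}$, so they total $O(m^2\sqrt\theta)$ by centering. These constants depend only on the instance, on $\zeta$ and on the $\nu_t$. For small $\theta$ we get $\Phi(\bp)\ge m^{-\kappa}J/2\ge\sqrt r\,J/2$, contradicting Lemma \ref{lem:flux}a.
\end{proof}

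\section{Proof of Lemma \ref{lem:generic}}

Write $z=x-x'$ and $R_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),z\rangle$. Substituting $y=T_t^*x'$ in \eqref{eq:J} gives
\begin{equation}\label{eq:J2}
J(\zeta)=\sum_t\iint\frac{\zeta_t(x)-\zeta_t(x')}{|z|^2+2R_{f_t^*}(x,x')}\,\nu_0(x)\,p_t(x')\,dx\,dx' ,
\end{equation}
where $p_t=\det(I+\nabla^2f_t^*)$ for images and $p_t=\rho$ for samples. By dominated convergence, $J(\zeta)$ is continuous in $(\rho,F^*)$. So the drifting instances form an open set.

The regular instances form a convex set. Along a segment with parameter in $[0,1]$, the numerators in \eqref{eq:J2} are polynomial in the parameter. The denominators are affine in it, with coefficients $O(|z|^2)$. They have modulus $\gtrsim|z|^2$ on $[0,1]$, and hence on a complex neighborhood of $[0,1]$. The integrands are $O(1/|z|)$ there, so $J(\zeta)$ is analytic. If it is nonzero at one endpoint, it has finitely many zeros on the segment. It remains to find one drifting instance in each model.

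Let $f$ and $\zeta_1$ be nonzero, nonnegative smooth bumps with disjoint supports in the interior of $\Omega$. Take $F^*=\lambda(f,-f,0,\dots,0)$ and $\zeta=(\zeta_1,-\zeta_1,0,\dots,0)$. If $j(\lambda)$ is the first term of \eqref{eq:J2}, then $J=j(\lambda)-j(-\lambda)$. In the transport variant keep only the first components, so that $J=j(\lambda)$. In both cases it suffices to show $j'(0)\neq0$.

Let $p$ and $\dot p$ be the value and the derivative of $p_1$ at $\lambda=0$. For images, $p=1$ and $\dot p$ is the Laplacian of $f$. For samples, $p=\rho$ and $\dot p=0$. We have
\[
j'(0)=\iint\big(\zeta_1(x)-\zeta_1(x')\big)\,\nu_0(x)\Big(\frac{\dot p(x')}{|z|^2}-\frac{2p(x')R_f(x,x')}{|z|^4}\Big)dx\,dx' .
\]
Only pairs with one point in each support contribute. If $x$ is in the support of $\zeta_1$, then $R_f=-f(x')-\langle\nabla f(x'),z\rangle$. We integrate by parts in $x'$, using that $z|z|^{-4}$ has divergence $(d-4)|z|^{-4}$ in $z$, and that $|z|^{-2}$ has Laplacian $-2(d-4)|z|^{-4}$. If $x$ is in the support of $f$, then $R_f=f(x)$, and we exchange the names of $x$ and $x'$. The result is
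\[
j'(0)=2\iint\zeta_1(x)f(x')\,\frac{\mathsf k(x,x')}{|z|^4}\,dx\,dx' ,
\]
where
\[
\mathsf k(x,x')=
\begin{cases}
2&\text{for images},\\
(d-2)\rho(x')+R_\rho(x,x')&\text{for samples with }\nu_0=1,\\
\rho(x)\big((d-2)\rho(x')-\langle\nabla\rho(x'),z\rangle\big)&\text{for samples with }\nu_0=\rho .
\end{cases}
\]
For images, $j'(0)>0$. For samples, take $\rho$ nonconstant, and hence not affine. Then $\mathsf k$ is nonzero at some pair of distinct interior points: near the diagonal if $d\ge3$, and because $R_\rho$ and $\nabla\rho$ do not vanish identically if $d=2$. Concentrating the two bumps near these points gives $j'(0)\ne0$. \qed

\end{document}
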